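# Distribution Clustering Is as Easy as Likelihood-Free Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution clustering, each of $k$ items follows one of $d$ unknown distributions, and the goal is to recover the induced partition from $m$ samples per item. If the labels of the items were revealed, placing one further item would be an instance of likelihood-free hypothesis testing (LFHT). We prove that, **for every class of distributions**, the labels give no first-order advantage. Exact clustering and LFHT at error $1/k$ need the same $m$ up to a factor $1+o(1)$, provided that $m\to\infty$ and every cluster has $k^{1-o(1)}$ items. The equivalence extends to approximate clustering, and it holds even when the distributions cannot be estimated.

As applications, we determine the number of samples per item for clustering discrete distributions into any number of clusters, up to logarithmic factors, and we obtain the leading constant in two regimes. We also establish the sharp exact-recovery threshold for Gaussian mixtures with $k^{o(1)}$ components.

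## 1 Introduction

In distribution clustering, we observe samples from $D_1,\ldots,D_k$, each equal to one of $d$ unknown distributions $P_1,\ldots,P_d$, and must determine which are equal. In LFHT (Gerber and Polyanskiy, 2024), we receive labeled reference samples from each $P_j$ and must decide which of them generated a target sample. LFHT is thus the supervised version of clustering.

Kumar, Pote and Scarlett (2026a,b) connect these problems for discrete distributions. They sample a few items heavily, identify an exemplar of each cluster among them, and use the exemplars as LFHT references. This loses logarithmic factors, and it requires control over the allocation. In the usual statistical setting, every document, user or cell comes with a similar, small number of samples. No item can then serve as a reference, and pooling items requires the partition that we are trying to find.

We show that this circularity has no first-order cost in any model. Suppose that the labeled data, with $m$ samples per item, suffice to classify a new item with error $1/k$. Then the same number of *unlabeled* items, with $(1+o(1))m$ samples each, can be clustered exactly. The converse also holds. We require only that $m\to\infty$ and that the smallest cluster has $k^{1-o(1)}$ items (Theorem 1). For arbitrary cluster sizes, in any model that treats the clusters symmetrically, removing the labels costs at most a logarithmic factor (Theorem 2).

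### 1.1 Application to Clustering Thresholds

The equivalence reduces clustering thresholds to supervised calculations. Consider distributions on $[n]$ at pairwise total variation distance at least $\varepsilon$. If the two smallest clusters have sizes $r_1\le r_2$, with $r_1$ above an absolute constant, then the optimal number of samples per item is
$$
\widetilde\Theta\left(\frac{n^{2/3}}{(r_1r_2)^{1/3}\varepsilon^{4/3}}+\frac{\sqrt n}{\sqrt{r_1}\,\varepsilon^2}+\frac1{\varepsilon^2}\right). \tag{1}
$$
Here $\widetilde\Theta$ and $\widetilde O$ suppress polylogarithmic factors in $n$ and $k$. For $d=2$, multiplying (1) by $k$ gives the optimal non-adaptive budget of Kumar et al. (2026b). Hence equal allocation is already optimal, up to such factors.

We also obtain leading constants. For example, take $k^{o(1)}$ clusters of equal size $r$, with $n\gg r\ln k$ and sufficiently small $\varepsilon$. Exact recovery then has a sharp threshold at $m=\varepsilon^{-2}\sqrt{n\ln k/r}$ (Section 6).

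## 2 Preliminaries and Background

A *model* $\mathcal M$ is any set of tuples $(P_1,\ldots,P_d)$, $d\ge2$, of distributions on a common measurable space. Any separation or structural assumption is part of the choice of $\mathcal M$. The cluster sizes $r_1,\ldots,r_d\ge1$ are known and sum to $k$, and we set $r=\min_jr_j$. Non-integer sample budgets are rounded down.

**Clustering.** Item $i$ supplies $m$ independent samples from $P_{z(i)}$, where the unknown labeling $z:[k]\to[d]$ uses label $j$ exactly $r_j$ times. The number of items *misplaced* by an output $\hat z$ is the minimum of $|\{i:\hat z(i)\ne\pi(z(i))\}|$ over permutations $\pi$ of $[d]$. Define
$$
p_{\mathsf{CL}}(m,\delta)=\sup_{\text{algorithms}}\ \inf_{\mathcal M,\,z}\ \Pr[\text{fewer than }\delta k\text{ items are misplaced}].
$$
Exact recovery is the case $\delta=1/k$.

**LFHT.** An *$m$-classifier* $f$ maps $m$ samples to $[d]$. Its error is $\operatorname{err}(f)=\max_jP_j^{\otimes m}(f\ne j)$, and its error up to renaming is $\operatorname{err}^*(f)=\min_\pi\operatorname{err}(\pi\circ f)$. A *learner* receives $r_jm$ reference samples from each $P_j$ and outputs an $m$-classifier $f$. Define
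$$
p_{\mathsf{LF}}(m,\delta)=\sup_{\text{learners}}\ \inf_{\mathcal M}\ \Pr[\operatorname{err}(f)\le\delta].
$$
We separate the randomness of the references from that of the target because one set of references must serve many targets. By Markov's inequality, an ordinary LFHT test with these budgets and overall error $\delta'$ gives
$$
p_{\mathsf{LF}}(m,\delta)\ge1-d\delta'/\delta. \tag{2}
$$

**Asymmetric LFHT on $[n]$.** One application uses Theorem 1 of Kumar et al. (2026b). Let $n\ge10$ and $\varepsilon\le1/8$, let the reference budgets be $s_P\ge s_Q$ and the target budget be $s_D$, and put $\alpha=\max\{1,n/\max(s_P,s_D)\}$. For binary LFHT with error $1/3$ over all pairs at distance at least $\varepsilon$, the conditions
$$
s_D\ge\frac1{\varepsilon^2},\qquad s_P\ge\frac{\sqrt{n\alpha}}{\varepsilon^2},\qquad s_D(s_Q+s_D)\ge\frac{n\alpha}{\varepsilon^4} \tag{3}
$$
are necessary up to constants and sufficient up to polylogarithmic factors.

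### 2.1 Related Work

**LFHT and clustering of distributions.** LFHT originates with Ziv (1988) and Gutman (1989). Its minimax theory was developed by Gerber and Polyanskiy (2024) and Gerber, Han and Polyanskiy (2023). Kumar et al. (2026a) treat adaptive clustering on $[n]$ with constantly many clusters, and Kumar et al. (2026b) treat non-adaptive clustering with two. Their lower bounds plant an LFHT target in a clustering instance. Section 5 builds on this idea.

**Sharp thresholds.** Comparing clustering with a test that knows all other labels is standard for block models (Abbe and Sandon, 2015). Ndaoud (2022) showed that the supervised and unsupervised thresholds coincide for two Gaussians in any dimension. Chen and Yang (2021) found the Gaussian threshold for at most logarithmically many clusters. Even, Giraud and Verzelen (2024) found it up to constants for general $d$. Dreveton et al. (2024) give a general lower bound through Chernoff information and attain it for certain sub-exponential mixtures. In each case, achievability relies on an algorithm and analysis specific to the model.

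**Learning from unlabeled data.** Validating a classifier by its agreement on two independent views comes from co-training (Blum and Mitchell, 1998; Dasgupta, Littman and McAllester, 2001; Balcan and Blum, 2010). Running a learner on all labelings appears in Hopkins et al. (2022). These arguments pay for the size of the resulting class with additional examples, whereas we have no additional items. We also use leave-one-out symmetry as in Haussler, Littlestone and Warmuth (1994), and hold-out refinement with label alignment as in Gao et al. (2017).

## 3 Main Result

**Theorem 1.** *For every $\gamma>0$ there is $c>0$, depending only on $\gamma$, such that the following holds. For every model, all cluster sizes, every integer $m\ge1/c$, and every $\delta$ with $1/k\le\delta\le(r/k)^{1/c}$,*
$$
\begin{aligned}
\text{(a)}\qquad p_{\mathsf{CL}}((1+\gamma)m,\delta)&\ge p_{\mathsf{LF}}(m,\delta^{1-c})-\delta^c,\\
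\text{(b)}\qquad p_{\mathsf{LF}}((1+\gamma)m,\delta)&\ge p_{\mathsf{CL}}(m,\delta)-\delta^c.
\end{aligned}
$$

Since $p_{\mathsf{LF}}(m,\delta^{1-c})\ge p_{\mathsf{LF}}(m,\delta)$, the two success probabilities agree up to a factor $1+\gamma$ in $m$ and an additive $\delta^c$. For exact recovery, the condition on $\delta$ reads $r\ge k^{1-c}$. For a bounded number of balanced clusters, every vanishing error rate $\delta\ge1/k$ is covered.

Some restriction on $\delta$ is necessary. For two high-dimensional Gaussians, there is a range of separations in which classification beats chance and clustering does not (Lelarge and Miolane, 2019). The result is also purely statistical: our algorithm takes exponential time, and there is evidence that sparse clustering has computational barriers (Löffler, Wein and Bandeira, 2022).

The next result allows arbitrary cluster sizes. It is proved in Appendix B.

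**Theorem 2.** *There is an absolute constant $C$ such that, for every model closed under permuting $P_1,\ldots,P_d$, all cluster sizes, and every $m$,*
$$
p_{\mathsf{CL}}\left(\frac{Cm\ln k}{\ln(2r)},\frac1k\right)\ge p_{\mathsf{LF}}\left(m,\frac1k\right)-\frac{C\ln k}{k}.
$$

In particular, the loss is a constant factor whenever $r\ge k^{\Omega(1)}$.

### 3.1 Proof Ideas

We run the learner on every labeling of the items, and ask whether the resulting classifier reproduces that labeling on fresh samples. There are up to $d^k$ candidates, but two fresh batches per item suffice to check them all. The reason is that a fixed classifier treats all items of a true cluster alike. If it gives them label $a$ with probability $q_a$, then summing over the candidate labels of one item gives only $\sum_aq_a^2\le\max_aq_a$.

With batches of $m$ samples, this would triple the budget. We therefore first *shorten* each classifier, turning error $\delta$ on $m$ samples into error about $\delta^{1/b}$ on $m/b$ samples. After selection, we *lengthen* the chosen classifier again. A majority vote would lose a factor of two in the error exponent. We avoid this loss by evaluating the classifier on all subsets of smaller blocks and using a Ramsey theorem for matchings. Finally, each item is classified by a classifier that was trained without it.

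For the converse, we insert the target into a labeled pool under each possible label, and see which choice the clustering algorithm confirms.

## 4 Upper Bound

This section proves Theorem 1(a). Fix an integer $b\ge12$ that is large in terms of $\gamma$, and set
$$
u=\lceil m/b^2\rceil,\qquad t=bu,\qquad \kappa=\delta^{-1/b^3},\qquad \eta=\delta^{1/b}=\kappa^{-b^2}.
$$
A *batch* consists of $t$ samples from one distribution.

We take $c\le1/(2b^3)$ sufficiently small in terms of $b$. Since $r\le k/2$, we have $\delta\le2^{-1/c}$, so $\kappa$ may be assumed to exceed any fixed function of $b$. The assumptions on $\delta$ give
$$
d\le k/r\le\kappa,\qquad \min\{r,\eta k\}\ge\sqrt k\ge\kappa^2,\qquad 7/\kappa\le\delta^c. \tag{4}
$$

### 4.1 Shortening, Selection and Lengthening

The three lemmas below are proved in Appendix A.

**Lemma 3 (Shortening).** *Let $f$ be an $m$-classifier. Suppose we have an unlabeled pool of $N$ independent batches, of which $N_j$ come from $P_j$. From $f$, the pool and independent coins, one can construct a $t$-classifier $g$ such that, for every $j$,*
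$$
\mathbb E\,P_j^{\otimes t}(g\ne j)\le d\cdot\frac{b+(N+1)(2\operatorname{err}(f))^{1/b}}{N_j+1}.
$$

Suppose that $N\le k$, all $N_j\ge r/2$, and $\operatorname{err}(f)\le\kappa^b\delta$. By (4), the right-hand side is at most $2d(b+4k\kappa\eta)/r\le10\kappa^3\eta$. Summing over $j$ and applying Markov's inequality gives
$$
\Pr[\operatorname{err}(g)>\kappa^6\eta]\le1/\kappa. \tag{5}
$$

**Lemma 4 (Selection).** *Consider at most $k$ items, with at least $r_0$ in each cluster. Let $\mathcal Z$ be a set of labelings that use every label at least $r_0$ times, and fix a $t$-classifier $g_{z'}$ for each $z'\in\mathcal Z$. Draw two fresh batches from every item. Say that $z'$ passes if $g_{z'}$ disagrees with $z'$ on at most $\lambda k$ of these batches. Suppose that*
$$
\frac{d^2}k\le\lambda\le\frac1{2d},\qquad \frac{20\lambda k\ln(1/\lambda)}{r_0}\le\eta'\le\frac12.
$$
*Then, with probability at least $1-e^{-\lambda k}$, every passing $z'$ has $\operatorname{err}^*(g_{z'})\le\eta'$.*

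We use this lemma with
$$
r_0=r/2,\qquad\lambda=\kappa^8\eta,\qquad\eta'=\kappa^{10}\eta.
$$
Its hypotheses follow from (4) and $\ln(1/\lambda)\le b^2\ln\kappa$.

**Lemma 5 (Lengthening).** *From a $t$-classifier $g$ alone, one can construct a $(b+1)^2u$-classifier $g^+$ such that, for every permutation $\pi$,*
$$
\operatorname{err}(\pi\circ g^+)\le\big((b+1)^{2b}\operatorname{err}(\pi\circ g)\big)^{b+1}.
$$

Since $b\ge12$ and $\kappa$ is large, it follows that
$$
\operatorname{err}(\pi\circ g)\le\eta'\quad\Longrightarrow\quad\operatorname{err}(\pi\circ g^+)\le\kappa^{1+(10-b^2)(b+1)}\le\delta/\kappa. \tag{6}
$$

### 4.2 Our Algorithm

Fix a learner that attains error at most $\delta^{1-c}\le\kappa^b\delta$ with probability at least $p$. Let $m_1=\lceil m/(1-2/b)\rceil$. Each item supplies $\max\{m_1+3t,(b+1)^2u\}$ *main samples* and one *reserved batch*. Since $m\ge b^3$, the total is $(1+O(1/b))m\le(1+\gamma)m$.

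A *run* is the following procedure on the main samples.

1. Put each item in a hold-out set $H$ independently with probability $1/b$. The run does not read the samples of items in $H$.
2. Let $\mathcal Z$ contain all labelings of $[k]\setminus H$ that use each label $j$ at least $(1-2/b)r_j$ times.
3. For each $z'\in\mathcal Z$, apply the learner to the first $m_1$ samples of the retained items, labeled by $z'$, discarding any surplus. Shorten the result by Lemma 3, using the next batch of each retained item as the pool. Call the result $g_{z'}$.
4. Apply the check of Lemma 4 to the next two batches of each retained item. Return the first passing classifier, if there is one.

**Algorithm 1.** Perform $k$ runs on the same samples, with independent coins. If none returns a classifier, output an arbitrary labeling. Otherwise, let $g_0$ be the first classifier returned, and proceed as follows.

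- For every returned classifier, find the renaming of its labels that maximizes its agreement with $g_0$ on the reserved batches.
- Call item $i$ *covered* if some run with $i\in H$ returns a classifier. Take the first such classifier $g$, apply $g^+$ to the main samples of $i$, and apply the renaming found for $g$.
- Label each uncovered item by applying $g_0$ to its reserved batch.

### 4.3 Correctness

Call a probability *negligible* if it is at most $\exp(-k^{1/3})$. We will exclude $O(k)$ events of negligible probability, at a total cost of at most $1/\kappa$.

**A single run.** By a Chernoff bound, the true labeling of the retained items belongs to $\mathcal Z$ except with probability $de^{-r/(3b)}$, which is negligible. For this labeling, the learner succeeds with probability at least $p$. By (5), the shortened classifier then has error at most $\kappa^6\eta$, except with probability $1/\kappa$. In that case its expected number of disagreements in Step 4 is at most $2k\kappa^6\eta$, so it passes except with probability $1/\kappa$.

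A run therefore returns a classifier with probability at least $p-3/\kappa$. Moreover, applying Lemma 4 conditionally on Steps 1–3, we may assume that every returned classifier has $\operatorname{err}^*\le\eta'$, after excluding negligible events.

**Few items are uncovered.** Let $R$ be the event that a run returns a classifier, and let $F$ be its probability given the main samples. Since $\mathbb EF\ge p-3/\kappa$, we have $F\ge1/\kappa$ with probability at least $p-4/\kappa$. Condition on such samples.

The indicators $\mathbf 1_{i\in H}$ are independent with variance at most $1/b$. Bessel's inequality gives
$$
\sum_i\big(\Pr[R,\ i\in H]-F/b\big)^2\le F/b.
$$
Thus $\Pr[R,\ i\in H]\ge F/(2b)$ for all but $4b/F\le4b\kappa$ items. Each item satisfying this bound remains uncovered with probability at most $e^{-k/(2b\kappa)}$, which is negligible. We may therefore assume that at most $4b\kappa<k$ items are uncovered. In particular, $g_0$ exists.

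**The renamings are consistent.** The reserved batches are independent of all runs. After its correct renaming, a returned classifier mislabels at most $\eta'k\le r/8$ of them in expectation. It mislabels fewer than $r/4$ except with the negligible probability $e^{-r/24}$.

The correct alignment with $g_0$ then has fewer than $r/2$ disagreements, and every other alignment has more than $r/2$. Hence all classifiers are aligned to one naming of the true clusters.

**Counting errors.** The classifier chosen for a covered item is determined by runs that do not read its samples. By (6), the probability that a given item is covered by a classifier with $\operatorname{err}^*\le\eta'$, and is mislabeled by the lengthened classifier under the correct renaming, is at most $\delta/\kappa$. By Markov's inequality, there are fewer than $\delta k$ such items except with probability $1/\kappa$.

The probability that $g_0$ mislabels some uncovered item is at most $4b\kappa\eta'\le1/\kappa$. Altogether, Algorithm 1 succeeds with probability at least $p-7/\kappa\ge p-\delta^c$. This proves Theorem 1(a). ∎

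## 5 Lower Bound

We now convert a clustering algorithm into an LFHT test. The test may abstain, but it decides whether to do so before seeing the target.

**Lemma 6.** *Let $1\le w\le r/4$, $\xi\in(0,1)$ and $J\subseteq[d]$. Suppose that an algorithm with $m$ samples per item misplaces fewer than $w$ items with probability at least $p$ on every instance. Then there is a test with at most $(1+\xi)r_jm$ references from each $P_j$, and $m$ target samples, such that:*

1. *It answers with probability at least $p-\xi$, and whether it answers depends only on the references.*
2. *For a target from $P_j$ with $j\in J$, it answers incorrectly with probability at most $20w|J|/(\xi^3r)$.*

*Proof.* We may assume that the algorithm first shuffles its items uniformly. Group the references from $P_j$ into a pool of $N_j=r_j+\lfloor\xi r_j\rfloor$ labeled items. Select $r_j$ items uniformly from each pool and run the algorithm. Say that it *succeeds* if it misplaces fewer than $w$ items relative to the given labels. In that case, the best renaming is unique.

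Let $F$ be the success probability given the pools. The test abstains if $F<\xi$. Since $\mathbb EF\ge p$, the first claim follows.

Treat the target $y$ as one more item. For $a\in J$, repeat the experiment with $y$ labeled $a$ and only $r_a-1$ items selected from pool $a$. Let $F_a$ be the probability, given the pools and $y$, that the algorithm succeeds and does not misplace $y$. The test outputs a maximizer of $F_a$. Suppose that $y$ comes from $P_j$.

*Wrong labels.* For $a\ne j$, the input contains $r_j+1$ exchangeable items from $P_j$. On the event defining $F_a$, a strict majority of them receive a common label, fewer than $w+1$ do not, and $y$ is one of the exceptions. Exchangeability gives $\mathbb EF_a\le(w+1)/(r_j+1)\le2w/r$. This step does not require the input to have the promised cluster sizes. Hence
$$
\Pr[F_a\ge\xi/2]\le\frac{4w}{\xi r}. \tag{7}
$$

*The correct label.* Write $F_j=F'-F''$, where $F'$ is the probability of success and $F''$ is the probability of success with $y$ misplaced. Exchangeability gives $\mathbb EF''\le w/r$.

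To compare $F'$ with $F$, put $N=N_j$. Generate $N+1$ items from $P_j$ first, and then choose $y$ uniformly among them. Condition on these items and on the other pools. For a uniform $r_j$-subset $S$ of the $N+1$ items, let $\phi(S)\in[0,1]$ be the success probability when $S$ is used as cluster $j$. With $\rho=r_j/(N+1)$,
$$
F'-F=\mathbb E[\phi\mid y\in S]-\mathbb E[\phi\mid y\notin S]=\frac{\operatorname{Cov}(\phi,\mathbf 1_{y\in S})}{\rho(1-\rho)}.
$$
The covariance matrix of the membership indicators has largest eigenvalue $\rho(1-\rho)(N+1)/N$. The sum over $y$ of the squared covariances is at most this eigenvalue times $\operatorname{Var}\phi\le1/4$. Therefore
$$
\mathbb E(F'-F)^2\le\frac1{4N\rho(1-\rho)}\le\frac1{\xi r},
$$
where we used $N+1-r_j\ge\xi r_j$ and $(N+1)^2/N\le4r_j$. Markov's inequality now gives
$$
\Pr[F_j\le F-\xi/2]\le\frac{4w}{\xi r}+\frac{16}{\xi^3r}. \tag{8}
$$
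Outside the events in (7) and (8), $F\ge\xi$ implies $F_j>\xi/2>F_a$ for all $a\ne j$. A union bound proves the second claim. ∎

**Proof of Theorem 1(b).** Use the parameters of Section 4, and apply Lemma 6 with $w=\delta k$, $\xi=1/\kappa$ and $J=[d]$. By (4), the probability of an incorrect answer is at most $20\kappa^5\delta$ for each $j$. Summing over $j$ and applying Markov's inequality, we obtain an $m$-classifier with error at most $\kappa^b\delta$ with probability at least $p-2/\kappa$.

Shorten it using $r_j$ further batches from each $P_j$, and then lengthen it. By (5) and (6), the result has error at most $\delta$ with probability at least $p-3/\kappa$. This uses at most $r_j((1+1/\kappa)m+t)$ references from $P_j$ and $(b+1)^2u$ target samples. Both are within a factor $1+\gamma$ of the original budgets. ∎

## 6 Application: Clustering Thresholds

The results of this section are proved in Appendix C. The *discrete model* consists of all $d$-tuples of distributions on $[n]$ with pairwise total variation distances at least $\varepsilon$.

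**Theorem 7.** *In the discrete model, let $r_1\le\cdots\le r_d$, $\varepsilon\le1/8$ and $n\ge\max\{2d,20\}$, and let $k$ exceed an absolute constant. The number of samples per item in (1) suffices for exact recovery with probability $2/3$. It is also necessary if $r_1$ exceeds an absolute constant.*

For the next two results, let $k\to\infty$ with $d=k^{o(1)}$ clusters of equal size $r=k/d$, and fix $\gamma\in(0,1)$. Define
$$
\Lambda=\left(1+\sqrt{1+\frac n{r\ln k}}\right)\ln k,\qquad\text{so that}\qquad\frac{\Lambda^2}{2\Lambda+n/r}=\ln k. \tag{9}
$$

**Theorem 8.** *In the discrete model, let $m^*=\Lambda/\varepsilon^2$. Suppose that $n\ge2d$, $\varepsilon\to0$ and $n\ln n=o(rm^*)$. Then $p_{\mathsf{CL}}((1+\gamma)m^*,1/k)\to1$. If also $n/(r\ln k)$ tends to $0$ or to $\infty$, then $p_{\mathsf{CL}}((1-\gamma)m^*,1/k)\to0$.*

The threshold is therefore $2\varepsilon^{-2}\ln k$ in the first regime and $\varepsilon^{-2}\sqrt{n\ln k/r}$ in the second. In the second regime, $rm^*=o(n/\varepsilon^2)$. Even the labeled data would then be too few to learn the distributions to accuracy $\varepsilon$.

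**Theorem 9.** *Suppose that item $i$ supplies one observation from $\mathcal N(\mu_{z(i)},I_n)$, where the unknown centers have pairwise distances at least $\Delta$. For every sequence of dimensions $n$, the minimax probability of exact recovery tends to $1$ if $\Delta^2\ge(1+\gamma)4\Lambda$, and to $0$ if $\Delta^2\le(1-\gamma)4\Lambda$.*

This extends the threshold of Chen and Yang (2021) from at most logarithmically many clusters to $k^{o(1)}$. Unlike their result, it does not provide an efficient algorithm.

## 7 Conclusion

We showed that clustering and LFHT have asymptotically the same sample complexity in every model, when the clusters are large and the number of samples per item grows. Finding a clustering threshold is then a supervised problem, which we solved in several cases. Two questions remain open. One is the exact cost of missing labels with polynomially many clusters. The other is the leading constant for discrete distributions outside the regimes of Theorem 8.

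## AI Disclosure

This paper was written by an AI model (Claude).

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 3

Since $bt\ge m$, we can evaluate $f$ on any ordered tuple of $b$ batches, discarding surplus samples. Given a target batch $y$, add it to the pool and order the $N+1$ batches by a uniform permutation drawn in advance.

For a labeling $\ell$ of these batches, let $V(\ell)$ count the ordered $b$-tuples of distinct batches that share a label under $\ell$ but receive a different label from $f$. Let $\hat\ell$ be the lexicographically first minimizer of $V$, and set $g(y)=\hat\ell(y)$.

Suppose that $y$ comes from $P_j$, and let $\ell$ be the true labeling. Then $\mathbb EV(\ell)\le(N+1)^b\operatorname{err}(f)$. For $a\ne j$, let $W_a$ be the set of batches with $\ell=j$ and $\hat\ell=a$. Every tuple from $W_a$ is counted in $V(\ell)$ or in $V(\hat\ell)$, so
$$
(|W_a|-b)_+^b\le V(\ell)+V(\hat\ell)\le2V(\ell).
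$$
Jensen's inequality gives $\mathbb E|W_a|\le b+(N+1)(2\operatorname{err}(f))^{1/b}$.

Given the ordered batches and their true labels, the position of $y$ is uniform among the $N_j+1$ positions with label $j$. The error probability is therefore $\sum_{a\ne j}\mathbb E|W_a|/(N_j+1)$, as required. ∎

### A.2 Proof of Lemma 4

Call $z'$ *bad* if $\operatorname{err}^*(g_{z'})>\eta'$. Let $q_{ja}=P_j^{\otimes t}(g_{z'}=a)$, and let $X$ be the number of disagreements for $z'$. Then
$$
\Pr[z'\text{ passes}]\le\lambda^{-\lambda k}\,\mathbb E\lambda^X\le\lambda^{-\lambda k}\prod_i\big(q_{z(i),z'(i)}+\lambda\big)^2.
$$
Group the bad labelings according to the matrix $(\lfloor q_{ja}/\lambda\rfloor)$. There are at most $(1+1/\lambda)^{d^2}\le\lambda^{-2\lambda k}$ groups. Fix a group, and now let $q$ be the matrix of one of its members. The probability that some member passes is at most $\lambda^{-\lambda k}S$, where
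$$
S=\sum_{z'\in\mathcal Z}\ \prod_i\big(q_{z(i),z'(i)}+2\lambda\big)^2.
$$
Let $q_j^*=\max_aq_{ja}$, attained at $a=\pi(j)$. Since $d\lambda\le1$,
$$
\sum_a(q_{ja}+2\lambda)^2\le q_j^*+8\lambda.
$$
Because $q$ comes from a bad labeling, one of the following cases holds.

**Case 1: some $q_j^*<1-\eta'$.** Extend the sum to all labelings, so that it factorizes. Cluster $j$ has at least $r_0$ items, and hence
$$
S\le\prod_i(q^*_{z(i)}+8\lambda)\le e^{8\lambda k-\eta'r_0}.
$$

**Case 2: $\pi$ misses some label $a$.** For every $j$, we then have $(q_{ja}+2\lambda)^2\le1-q_j^*+8\lambda$. Multiply each term of $S$ by $2^{|\{i:z'(i)=a\}|-r_0}\ge1$, and then extend the sum to all labelings. This gives
$$
S\le2^{-r_0}(1+16\lambda)^k\le e^{16\lambda k-\eta'r_0}.
$$

Summing over the groups and using $\ln(1/\lambda)\ge1$, the probability that a bad labeling passes is at most
$$
\exp\big(19\lambda k\ln(1/\lambda)-\eta'r_0\big)\le e^{-\lambda k}.\qquad∎
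$$

### A.3 Proof of Lemma 5

We use the two-color case of a theorem of Alon, Frankl and Lovász (1986): *every two-coloring of the $b$-subsets of a set of size at least $h(b+1)-1$ has $h$ disjoint subsets of one color.*

For completeness, we recall the induction on $h$. The claim is clear if $h=1$ or if only one color occurs. Otherwise, moving between two differently colored subsets one element at a time yields two differently colored subsets whose union has size $b+1$. Remove this union, find $h-1$ disjoint subsets of one color in the remainder, and add the removed subset of that color.

Now split the target sample into $(b+1)^2$ blocks of $u$ samples. Evaluate $g$ on every set of $b$ blocks, taken in increasing order. Let $g^+$ output a label that occurs on $b+1$ disjoint sets, or an arbitrary label if there is none.

Suppose that the target comes from $P_j$, and call a set *wrong* if $\pi\circ g\ne j$ on it. Disjoint sets are independent. By a union bound, $b+1$ disjoint wrong sets exist with probability at most $((b+1)^{2b}\operatorname{err}(\pi\circ g))^{b+1}$. Outside this event, the coloring theorem gives $b+1$ disjoint sets with the correct label, and no other label has that many. Thus $\pi\circ g^+=j$. ∎

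## B Extension to Arbitrary Cluster Sizes

We prove Theorem 2. Let $\rho=\max\{r,2\}$ and $v=1+\lceil8\ln k/\ln\rho\rceil$, and take $m+3vm$ samples per item.

For each partition with the prescribed sizes, fix a naming $z'$ of its parts that respects those sizes. Apply the learner to the first $m$ samples of each item, labeled by $z'$. Let $g_{z'}$ take a majority of three evaluations of the resulting classifier on disjoint samples. Evaluate $g_{z'}$ on $v$ fresh groups of $3m$ samples from each item, and output any partition that is reproduced in all evaluations.

The model is closed under permutations, so the learner's guarantee applies to the true partition under its chosen naming. When the learner succeeds, the majority has error at most $3/k^2$. The true partition is then reproduced except with probability $3v/k$.

Consider any other partition. Its common refinement with the true partition has $d+h$ cells for some $h\ge1$. Let $\Pi$ be the product, over true clusters, of the multinomial coefficients of their cell sizes. Given the training samples, the outputs of $g_{z'}$ are i.i.d. within each true cluster. All $\Pi$ rearrangements of $z'$ within true clusters are therefore equally likely in each of the $v$ rounds. Hence $z'$ is reproduced with probability at most $\Pi^{-v}$.

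A cluster of size $s\ge2$ that is divided into $x+1$ cells has multinomial coefficient at least
$$
s(s-1)\cdots(s-x+1)\ge(s!)^{x/s}\ge s^{x/2}.
$$
Thus $\Pi\ge\rho^{h/2}$.

For a given $h$, there are at most $k^h$ lists of cell sizes. Each list corresponds to at most $\Pi$ refinements. Each refinement yields at most $k^{2h}$ partitions into $d$ parts, by $h$ merges. The probability that any wrong partition is reproduced is therefore at most
$$
\sum_{h\ge1}\big(k^3\rho^{-(v-1)/2}\big)^h\le\frac1{k-1}.
$$
Since $v=O(\ln k/\ln(2r))$, the theorem follows. ∎

## C Proofs for the Applications

### C.1 Proof of Theorem 7

For $(s_P,s_Q,s_D)=(r_2m,r_1m,m)$, the conditions (3) hold, up to constants, exactly when $m$ is at least the expression inside (1). The middle condition follows from the last because $s_P\ge s_Q\ge s_D$.

For the upper bound, every pair of clusters supplies at least these budgets. Repeat each pairwise test $O(\ln k)$ times to reduce its error to $k^{-5}$, and output the label that wins all its comparisons. By (2), this gives a classifier with error $1/k$ with probability at least $1-k^{-2}$. Now apply Theorem 2.

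For the lower bound, let $P_3,\ldots,P_d$ be distinct point masses, and let $P_1,P_2$ be any separated pair on the remaining elements, of which there are at least $n/2$. Apply Lemma 6 with $w=1$, $\xi=1/10$ and $J=\{1,2\}$, guessing uniformly upon abstention. The error is at most $13/60+O(1/r_1)\le1/3$. The necessity of (3) completes the proof. ∎

### C.2 Upper Bound in Theorem 8

By Theorem 1(a), it suffices to show that $p_{\mathsf{LF}}((1+o(1))m^*,k^{-1+o(1)})\to1$. Put $m=\lceil m^*\rceil$ and $s=rm$. Choose $\tau\to0$ with $\tau\ge1/\ln k$ and $\tau^4s/(n\ln n)\to\infty$. We construct a test for each pair $P,Q$ of cluster distributions.

**Weights.** We reweight the domain in the spirit of Diakonikolas and Kane (2016). Let $\widetilde P$ be the pooled empirical distribution of $\lceil\tau s\rceil$ samples from each of $P$ and $Q$, and put $W=(\widetilde P+\tau/n)/(1-\tau)$. A Chernoff bound gives $W\ge(P+Q)/2$ everywhere, except with probability $ne^{-\tau^4s/n}=o(d^{-2})$. Condition on such a $W$. With $\chi_0=4\varepsilon^2$, Cauchy–Schwarz gives
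$$
\chi:=\sum\frac{(P-Q)^2}W\ge(1-2\tau)\chi_0.
$$

**Scores.** Form empirical distributions $\hat P,\hat Q$ from $s$ further samples each. Define
$$
h=\frac{\hat P-\hat Q}W,\qquad G=\sum(P-Q)h,\qquad V=\sum Wh^2.
$$
Then $\mathbb EG=\chi$ and $\operatorname{Var}G\le2\chi/s$. Also $V=2G-\chi+Z$, where $Z=\|(\hat P-P-\hat Q+Q)/\sqrt W\|_2^2$.

Write $Z=\|\sum_iX_i\|^2$, with one independent centered vector $X_i$ for each of the $2s$ samples. Their total covariance satisfies $\Sigma\preceq(2/s)I$, and $\|X_i\|^2\le2n/(\tau s^2)$. Hence $\mathbb EZ\le2n/s$. Since $n\le\tau s$,
$$
\operatorname{Var}Z\le\sum_i\mathbb E\|X_i\|^4+2\operatorname{tr}\Sigma^2\le12n/s^2.
$$
By Chebyshev's inequality and $s\chi\ge r$, we have
$$
G\ge(1-\tau)\chi,\qquad V\le(1+3\tau)(\chi+2n/s),
$$
except with probability $O(1/(\tau^2r))=o(d^{-2})$.

Set $\theta=\chi_0/(2\chi_0+4n/s)\le1/2$. The resulting lower bound on $G-\theta V$ is increasing in $\chi$, so $G-\theta V\ge(1-o(1))\chi_0/2$. Use the score $\phi=\operatorname{arcsinh}(\theta h)$. Since $e^{\pm\phi}\le1+\theta^2h^2/2\pm\theta h$,
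$$
\tfrac12\big(\mathbb E_Pe^{-\phi}+\mathbb E_Qe^{\phi}\big)\le1-\tfrac\theta2(G-\theta V)\le1-(1-o(1))\theta\chi_0/4.
$$
Declare $P$ when the total score of the $m$ target samples is at least a threshold. By Chernoff's bound, some threshold $T$ makes both errors at most
$$
\big(\mathbb E_Pe^{-\phi}\,\mathbb E_Qe^\phi\big)^{m/2}\le\exp\left(-(1-o(1))\frac{(m\varepsilon^2)^2}{2m\varepsilon^2+n/r}\right)\le\delta_1,
$$
where $\delta_1=k^{-1+o(1)}$ by (9).

**Thresholds.** Choose $N=k^{1-o(1)}$ with $N=o(r)$ and $d^2N\delta_1\to0$. Draw $N$ further groups of $m$ samples from $P$, and use their smallest total score as the threshold. It is at least $T$ except with probability $N\delta_1$, in which case the error under $Q$ may be large; otherwise that error is at most $\delta_1$. The expected error under $P$ is at most $1/(N+1)$, by exchangeability.

Finally, output the label that wins all its comparisons. Since $d=k^{o(1)}$, a union bound and Markov's inequality give error $k^{-1+o(1)}$ with probability $1-o(1)$. We used $(1+o(1))s$ references per cluster. ∎

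### C.3 Lower Bound in Theorem 8

Let $m=\lfloor(1-\gamma)m^*\rfloor$. Suppose that exact recovery succeeds with probability at least $p_0>0$ along a subsequence. Take $P_3,\ldots,P_d$ to be distinct point masses outside the supports of $P_1,P_2$. Lemma 6, with $w=1$, $\xi=1/\ln k$ and $J=\{1,2\}$, gives a test with $s=(1+o(1))rm$ references per cluster such that
$$
\Pr[\text{it answers}]\ge p_0-o(1),\qquad\Pr[\text{it answers incorrectly}]\le k^{-1+o(1)}. \tag{10}
$$

In each regime, we construct a law $\mathbb P_*$ for the data that has the same reference marginal as the two hypotheses. Their likelihood ratios with respect to $\mathbb P_*$ will be $L_\pm=\prod_a(1\pm U_a)$. Under $\mathbb P_*$, the $U_a$ will be independent and centered, with
$$
\sum_a\mathbb EU_a^2\le(2-2\gamma+o(1))\ln k,\qquad\sum_a\mathbb EU_a^4\to0. \tag{11}
$$
These bounds imply that $\max_a|U_a|\to0$ in probability. Expanding the logarithm and using Chebyshev's inequality then gives $\min(L_+,L_-)\ge k^{-1+\gamma-o(1)}$ with probability $1-o(1)$. The two error probabilities sum to at least
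$$
\mathbb E_*\big[\mathbf 1_{\text{answers}}\min(L_+,L_-)\big]\ge k^{-1+\gamma-o(1)},
$$
which contradicts (10).

**Case $n/(r\ln k)\to0$.** Let $P_1,P_2$ be the distributions on $\{\pm1\}$ with means $\pm\varepsilon$. Under $\mathbb P_*$, let the target samples $Y_a$ be uniform signs. Then $U_a=\varepsilon Y_a$ satisfies (11), except that the fourth-moment sum is only $O(\varepsilon^2\ln k)$. That condition is not needed here, because $|U_a|=\varepsilon\to0$ and $\sum_aU_a^2$ is deterministic.

**Case $n/(r\ln k)\to\infty$.** We use an unpaired version of the construction of Paninski (2008). Put $\tau=\max\{\sqrt\varepsilon,1/\ln k\}$, $\varepsilon'=\varepsilon/(1-\tau)$ and $n'=n-d=(1-o(1))n$. Draw independent uniform signs $\sigma_a$ for $a\in[n']$, and let $P_1,P_2$ be proportional to $w_\pm(a)=(1\pm\varepsilon'\sigma_a)/n'$. If $\bar\sigma$ is the average sign, then
$$
d_{\mathrm{TV}}(P_1,P_2)=\frac{\varepsilon'(1-\bar\sigma^2)}{1-\varepsilon'^2\bar\sigma^2}.
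$$
This is at least $\varepsilon$ except with probability $2e^{-\tau n'/2}\le1/k$.

Supply independent Poisson counts with means $(1+\tau)s\,w_\pm(a)$ for the references and $(1+\tau)m\,w_\pm(a)$ for the target. Since $\tau\gg\varepsilon$ and $\tau^2m\gg\ln k$, these provide enough samples for the test except with probability $O(1/k)$. Abstain if the references fall short, and answer arbitrarily if the target does. Then (10) continues to hold on average over $\sigma$.

Under $\mathbb P_*$, generate the target counts using an independent copy of $\sigma$. Let $\mu_a$ be the posterior mean of the $a$-th sign given the reference counts. Let $\mu'_a$ be its posterior mean given a target count generated with $w_+$. Averaging over the sign shows that the likelihood ratios have the stated form, with $U_a=\mu_a\mu_a'$.

For a uniform sign observed through laws $p_+$ and $p_-$, the posterior mean has second moment
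$$
\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2.
$$
Poisson laws with means $\ell(1\pm\varepsilon')$ have affinity $\sum\sqrt{p_+p_-}=\exp(-\ell(1-\sqrt{1-\varepsilon'^2}))$. Therefore $\mathbb E\mu_a'^2\le(1+o(1))m\varepsilon^2/n$ and $\mathbb E\mu_a^2\le(2+o(1))s\varepsilon^2/n$. It follows that
$$
\sum_a\mathbb EU_a^2\le(2+o(1))\frac{rm^2\varepsilon^4}n\le(2+o(1))(1-\gamma)^2\ln k.
$$

For the fourth moments, let $Y_a$ be the target count and $\ell=(1+\tau)m/n'$. Then $\mu'_a=\tanh(Y_a\operatorname{artanh}\varepsilon'-\ell\varepsilon')$. Given the sign, the argument has mean $O(\ell\varepsilon^2)=o(1)$ and fourth central moment $O(\varepsilon^4(\ell+\ell^2))$. Hence
$$
\sum_a\mathbb EU_a^4=O\left(m\varepsilon^4+\frac{m^2\varepsilon^4}n\right)=O\left(\frac{n\ln k}{rm}+\frac{\ln k}r\right)=o(1),
$$
where we used $\ln k=O(\ln n)$ and $n\ln n=o(rm)$. This proves (11). ∎

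### C.4 Proof of Theorem 9

**Upper bound.** By sufficiency of the sample mean, one observation from $\mathcal N(\mu,I)$ is equivalent to $m$ observations from $\mathcal N(\mu,mI)$, for any $m$. A factor $1+o(1)$ in $m$ corresponds to the same factor in $\Delta^2$. By Theorem 1(a), it thus suffices to attain supervised error $k^{-1+o(1)}$ with probability $1-o(1)$ when $\Delta^2\ge4\Lambda$.

For two centers with difference $v$, let $h$ be the difference of the empirical means of $(1-o(1))r$ references each. Both $\langle h,v\rangle$ and $\|h\|^2$ have relative variance $O(1/r)$. Chebyshev's inequality and (9) therefore give
$$
\frac{\langle h,v\rangle^2}{\|h\|^2}\ge(1-o(1))\frac{\|v\|^4}{\|v\|^2+2n/r}\ge(8-o(1))\ln k,
$$
with $\langle h,v\rangle>0$, simultaneously for all pairs with probability $1-o(1)$. Some threshold for the projection onto $h$ then has both errors at most $k^{-1+o(1)}$. Choose the thresholds from the remaining references and combine the pairwise tests as in Appendix C.2.

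**Lower bound.** We may take $\Delta^2=(1-\gamma)4\Lambda$. Fix the centers $\mu_3,\ldots,\mu_d$ sufficiently far from the origin and from one another. If the success probability does not tend to zero, Lemma 6 again gives (10) along a subsequence.

If $n\le r$, fix $\mu_1,\mu_2$ at distance $\Delta$. Then $\Delta^2=(8-8\gamma+o(1))\ln k$. Given any references on which the test answers, its two errors sum to at least $2\Phi(-\Delta/2)=k^{-1+\gamma-o(1)}$, where $\Phi$ is the standard normal distribution function.

If $n>r$, draw $\mu_1=-\mu_2\sim\mathcal N(0,aI)$ with $4an=(1+1/\ln k)\Delta^2$. The separation requirement fails with probability at most $1/k$. Given $N=(1+o(1))r$ references from each cluster, the posterior mean $\hat\mu$ of $\mu_1$ has marginal law $\mathcal N\big(0,\frac{a^2}{a+1/(2N)}I\big)$. Hence, with probability $1-o(1)$,
$$
\|\hat\mu\|^2=(1+o(1))\frac{\Delta^4}{4(\Delta^2+2n/r)}\le(2-2\gamma+o(1))\ln k.
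$$
Given the references, the target has law $\mathcal N(\pm\hat\mu,\sigma^2I)$ for some $\sigma\ge1$. Whenever the test answers and the last display holds, its two conditional errors sum to at least $2\Phi(-\|\hat\mu\|)\ge k^{-1+\gamma-o(1)}$.

Both cases contradict (10). ∎
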